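# A Short Convergence Proof for the Proximal Gradient Algorithm with Momentum and Flexible Parameter Restart

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter restart is a common way to stabilize momentum methods. For nonconvex and nonsmooth problems, Zhou, Wang, Ji, Liang and Tarokh introduced the algorithm APG-restart. Their main theorem states that, under the Kurdyka-Łojasiewicz property, its iterates converge to a critical point for any restart schedule. However, their analysis treats a whole restart period at a time and must then recover the iterates inside the periods. In this paper, we give a short, self-contained proof built from inequalities between consecutive iterations. One potential function yields descent, and a second bounds the path length by telescoping. The proof 1) gives the stronger conclusion that the whole path has finite length; 2) needs no upper bound on the restart periods, and even allows the restarts to stop; and 3) recovers the global and asymptotic convergence rates of the algorithm.

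## 1 Introduction

Gradient methods with momentum are a standard tool for the nonconvex problems of machine learning. Momentum can make the objective value oscillate. A popular remedy is *parameter restart*, which discards the accumulated momentum from time to time [O'Donoghue and Candès, 2015; Giselsson and Boyd, 2014]. Since the best moment to restart varies between problems, one would like a guarantee that does not depend on the schedule.

Zhou et al. [2020] gave such a guarantee for APG-restart, a restarted proximal variant of the accelerated method of Ghadimi and Lan [2016]. Their main result (Theorem 2 there) asserts that the iterates converge to a single critical point under the Kurdyka-Łojasiewicz (KŁ) property. The analysis is *period-wise*: it rests on the quantity $L_t$, the $\ell_2$ norm of the step lengths between the $t$-th restart and the next. This raises two issues.

*(a)* The argument has many stages. It bounds the descent and the subgradient over a whole period, studies the limit points of the restart checkpoints, and transfers their properties to the other iterates. It then derives $\sum_t L_t<\infty$ from the KŁ property, and finally passes to convergence of the iterates.

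*(b)* The last stage is immediate only for bounded periods. If the $k$-th step has length $1/(k+1)$ and the periods double in length, then $L_t=O(2^{-t/2})$ is summable, yet a bounded sequence with such steps can oscillate forever. An arbitrary schedule therefore calls for a further argument.

We resolve both issues by analyzing one iteration at a time.

### 1.1 Our Contributions

- We show that the objective plus an explicit quadratic term is nonincreasing at every iteration, including restarts (Lemma 1). This removes the period-wise estimates and the transfer from checkpoints to other iterates.
- We bound each step length by the decrease of a second potential. Telescoping gives finite path length, and hence both conclusions of the main theorem (Theorem 2).
- The other three theorems of Zhou et al. [2020] follow in a few lines each. We keep their theorem numbering and use none of their results.

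### 1.2 Related Works

**Gradient algorithms with momentum and parameter restart:** The closest work is [Zhou et al., 2020]. The arXiv version we consulted outlines the proof of the main theorem without including it, so our comparisons refer to that outline. We know of no other proof. For the underlying method without restart, Ghadimi and Lan [2016] expand the gap between two iterate sequences as a weighted sum of all past gradients and then exchange a double sum. We control this gap by a one-step inequality, in the spirit of the telescoping proof of Hardy's inequality by Elliott [1926]. Adding a quadratic term to the objective is a standard device for momentum methods [Ochs et al., 2014; Wen et al., 2017]. See also [Defazio, 2020] for a Lyapunov analysis of momentum in averaging form.

**Nonconvex optimization under KŁ property:** The scheme of combining descent, a subgradient bound and the KŁ inequality comes from [Attouch and Bolte, 2009; Attouch et al., 2013; Bolte et al., 2014]. Our treatment of limit points follows the last of these, and our solution of the rate recursion follows the first. Extensions cover nonmonotone methods with bounded memory [Qian and Pan, 2022] and methods whose errors satisfy summability conditions [Qiu et al., 2024]. Here the memory, and with it the weight of the quadratic term, may grow without bound. The second potential is designed for this situation, and we have not seen it elsewhere.

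## 2 Preliminaries

Let $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and lower-semicontinuous. We write $\mathrm{dist}_\Omega(x):=\inf_{w\in\Omega}\|x-w\|$.

**Definition 1** (Critical point). With $\partial\psi$ denoting the limiting subdifferential [Rockafellar and Wets, 1998], we set $\mathrm{crit}\,\psi:=\{x:\mathbf 0\in\partial\psi(x)\}$.

We use the same form of the KŁ property as Zhou et al. [2020].

**Definition 2** (KŁ property). The function $\psi$ has the KŁ property if the following holds. Whenever $\psi$ equals a constant $\psi_\Omega\in\mathbb R$ on a compact set $\Omega$, there are $\varepsilon,\delta,c>0$ and $\theta\in(0,1]$ such that
$$(\psi(x)-\psi_\Omega)^{1-\theta}\le c\,\mathrm{dist}_{\partial\psi(x)}(\mathbf 0)\tag{1}$$
for all $x$ with $\mathrm{dist}_\Omega(x)<\varepsilon$ and $0<\psi(x)-\psi_\Omega<\delta$. If $\Omega=\{x^*\}$, we call $\theta$ a KŁ parameter at $x^*$.

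**Definition 3** (Proximal mapping). For convex $\psi$ and $\eta>0$, the point $\mathrm{prox}_{\eta\psi}(x)$ is the unique minimizer of $\psi(\cdot)+\frac1{2\eta}\|\cdot-x\|^2$.

We need the following textbook facts for convex $\psi$ [Rockafellar and Wets, 1998].

- The set $\partial\psi(x)$ is the convex subdifferential, and $\partial\psi$ has a closed graph.
- If $f$ is continuously differentiable, then $\partial(f+\psi)=\nabla f+\partial\psi$.
- We have $p=\mathrm{prox}_{\eta\psi}(x)$ if and only if $(x-p)/\eta\in\partial\psi(p)$.
- Both $\mathrm{prox}_{\eta\psi}$ and $I-\mathrm{prox}_{\eta\psi}$ are $1$-Lipschitz.

## 3 APG-restart for Nonsmooth & Nonconvex Optimization

This section recalls the setting of Zhou et al. [2020]. The problem is
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x).\tag{P}$$

**Assumption 1.** The infimum $F^*$ of $F$ is finite, and the sublevel sets of $F$ are compact. The function $f$ has an $L$-Lipschitz gradient, and $g$ is proper, lower-semicontinuous and convex.

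The gradient mapping is $G_\eta(x,u):=\frac1\eta\big(x-\mathrm{prox}_{\eta g}(x-\eta u)\big)$.

> **Algorithm 1** (APG-restart [Zhou et al., 2020]).
>
> **Input:** $x_{-1}\in\mathrm{dom}\,g$, checkpoints $0=Q_0<Q_1<\cdots$, stepsizes $\lambda_k,\beta_k>0$.
>
> For $Q_t\le k<Q_{t+1}$, put $\alpha_k=\frac2{k-Q_t+2}$.
>
> **For** $k=0,1,\dots$:
>
> 1. If $k$ is a checkpoint, reset $x_k=y_k=x_{k-1}$.
> 2. $z_k=(1-\alpha_{k+1})y_k+\alpha_{k+1}x_k$.
> 3. $x_{k+1}=x_k-\lambda_kG_{\lambda_k}(x_k,\nabla f(z_k))$.
> 4. $y_{k+1}=z_k-\beta_kG_{\lambda_k}(x_k,\nabla f(z_k))$.

Throughout, the stepsizes are those of the original theorems:
$$\beta_k\equiv\frac1{8L},\qquad \beta_k\le\lambda_k\le(1+\alpha_{k+1})\beta_k.\tag{2}$$

**The reset:** The symbols $x_k,y_k$ denote the values after any reset. The reset overwrites the output of the last iteration $k$ of a period, so that $x_{k+1}=x_k$. We call that iteration *idle* and all others *active*. Our proofs also apply unchanged if a restart keeps the newest point and only sets $y_k=x_k$. In that variant every iteration is active.

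**Restart scheduling:** The checkpoints may be chosen adaptively. There may also be only finitely many, in which case the last period is infinite.

One degenerate case must be excluded. A period consisting of a single idle iteration merely repeats the current point, and a run made of such periods never moves. We therefore consider runs with infinitely many active iterations, and we delete these void periods before counting iterations and periods. The deletion changes neither the sums nor the limits in Theorem 2. Afterwards, every idle iteration directly follows an active one in the same period.

## 4 Convergence Analysis of APG-restart

For $Q_t\le k<Q_{t+1}$, define
$$s_k:=\|x_{k+1}-x_k\|,\qquad e_k:=\|y_k-x_k\|,\qquad n_k:=k-Q_t+3.$$
The first potential $H_k$ and its decrease $\Delta_k$ are given by
$$P_k:=\tfrac L2n_ke_k^2,\qquad H_k:=F(x_k)+P_k,\qquad \Delta_k:=H_k-H_{k+1}.$$
At a checkpoint we have $e_k=0$, and so $H_k=F(x_k)$. All proofs are in the appendices.

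**Lemma 1** (One-step dynamic). *Under Assumption 1 and (2), every iteration $k$ satisfies*
$$\Delta_k\ge\tfrac L2s_k^2+\tfrac{3L}4e_k^2,\tag{3}$$
$$P_k\le\tfrac23n_k\Delta_k,\qquad P_{k+1}\le P_k+4\Delta_k.\tag{4}$$
*If $k$ is active, then also*
$$\mathrm{dist}^2_{\partial F(x_{k+1})}(\mathbf 0)\le324L\Delta_k.\tag{5}$$

Thus APG-restart is a descent method for $H_k$, whatever the schedule. Summing the decreases gives the global rate.

**Theorem 1** (Global convergence rate). *Under Assumption 1 and (2), for every $K\ge1$,*
$$\min_{0\le k\le K-1}\|G_{\lambda_k}(z_k,\nabla f(z_k))\|^2\le\frac{512L\,(F(x_0)-F^*)}{K}.$$

Convergence of the iterates themselves requires information on the local geometry.

**Assumption 2.** $F$ has the KŁ property.

**Theorem 2** (Variable convergence). *Let Assumptions 1 and 2 and (2) hold, and put $L_t:=\big(\sum_{Q_t\le k<Q_{t+1}}s_k^2\big)^{1/2}$. Then*
$$\sum_tL_t\le\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$
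*and $x_k$, $y_k$ and $z_k$ converge to a common point $x^*\in\mathrm{crit}\,F$.*

To see the idea of the proof, let $h_k:=H_k-\lim_jH_j$ and suppose $\theta\le\frac12$. The classical KŁ argument telescopes $h_k^\theta$, which works when the function value accounts for most of $h_k$. When $P_k$ accounts for most of it, (4) shows that $h_k$ shrinks by a fraction of roughly $\frac3{2n_k}$ or more. Meanwhile $n_k$ grows by a fraction of at most $\frac1{n_k}$, so $n_kh_k$ decreases. We cover both situations by telescoping
$$\sqrt{n_kh_k+\mathrm{const}\cdot h_k^{2\theta}}.$$

Since $n_k=3$ at every checkpoint, the same potential gives rates that do not depend on the lengths of the periods.

**Theorem 3** (Convergence rate of function value). *In the setting of Theorem 2, suppose there are infinitely many checkpoints, and let $\theta$ be a KŁ parameter at $x^*$. Then $r_t:=F(x_{Q_t})-F(x^*)\downarrow0$, and there are $t_0\in\mathbb N$ and $\mu>0$ such that for all $t>t_0$:*

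1. *if $\theta=1$, then $r_t=0$;*
2. *if $\theta\in[\frac12,1)$, then $r_t\le\exp(-\mu(t-t_0))$;*
3. *if $\theta\in(0,\frac12)$, then $r_t\le(\mu(t-t_0))^{-\frac1{1-2\theta}}$.*

**Theorem 4** (Convergence rate of variable). *In the setting of Theorem 3, there are $t_0\in\mathbb N$ and $\mu,M>0$ such that for all $t>t_0$ and all $k\ge Q_t$:*

1. *if $\theta=1$, then $x_k=x^*$;*
2. *if $\theta\in[\frac12,1)$, then $\|x_k-x^*\|\le\exp(-\mu(t-t_0)/2)$;*
3. *if $\theta\in(0,\frac12)$, then $\|x_k-x^*\|\le M(\mu(t-t_0))^{-\frac\theta{1-2\theta}}$.*

The case $k=Q_t$ is Theorem 4 of Zhou et al. [2020].

## 5 Conclusion

We proved the convergence of APG-restart from two one-step inequalities, one for descent and one for path length. A restart can only lower the potentials involved, which explains why the schedule is irrelevant to convergence. The argument gives finite length of the whole path and also covers the method without restarts.

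## Appendix A: Proof of Lemma 1

Since $0\le\alpha_{k+1}\le1$, we have $\|z_k-x_k\|\le e_k$ and $4L\le1/\lambda_k\le8L$.

**The quadratic term.** We claim that
$$P_{k+1}\le P_k-Le_k^2+2Ls_k^2.\tag{6}$$
If $k+1$ is a checkpoint, this holds because $P_{k+1}=0$ and $n_k\ge3$. Otherwise write $n=n_k$, so that $\alpha_{k+1}=2/n$ and $n_{k+1}=n+1$. The updates give
$$y_{k+1}-x_{k+1}=\Big(1-\frac2n\Big)(y_k-x_k)+\Big(1-\frac{\beta_k}{\lambda_k}\Big)(x_k-x_{k+1}),$$
and $0\le1-\beta_k/\lambda_k\le2/n$ by (2). The triangle and Cauchy–Schwarz inequalities yield
$$(n^2-1)e_{k+1}^2\le\big((n-2)e_k+2s_k\big)^2\le(n-1)\big((n-2)e_k^2+4s_k^2\big).$$
Multiplying by $\frac L{2(n-1)}$ proves (6).

**The function value.** If $k$ is active, then $x_{k+1}=\mathrm{prox}_{\lambda_kg}(x_k-\lambda_k\nabla f(z_k))$, so
$$u:=\frac{x_k-x_{k+1}}{\lambda_k}-\nabla f(z_k)\in\partial g(x_{k+1}).$$
By the Lipschitz continuity of $\nabla f$ and the convexity of $g$,
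$$\begin{aligned}F(x_{k+1})-F(x_k)&\le\langle\nabla f(x_k)+u,\,x_{k+1}-x_k\rangle+\tfrac L2s_k^2\\&\le Le_ks_k-\tfrac{7L}2s_k^2\;\le\;\tfrac L4e_k^2-\tfrac{5L}2s_k^2.\end{aligned}$$
The final bound also holds for idle $k$, where $x_{k+1}=x_k$. Adding it to (6) gives (3).

In particular, $\frac L2e_k^2\le\frac23\Delta_k$ and $2Ls_k^2\le4\Delta_k$. Together with (6), these give (4).

**The subgradient.** For active $k$, the vector $\nabla f(x_{k+1})+u\in\partial F(x_{k+1})$ has norm at most
$$8Ls_k+L\|x_{k+1}-z_k\|\le9L(s_k+e_k).$$
By (3), $(s_k+e_k)^2\le4\Delta_k/L$, and (5) follows. ∎

## Appendix B: Proof of Theorem 1

The map $G_\eta(\cdot,u)$ is $\frac1\eta$-Lipschitz because $I-\mathrm{prox}_{\eta g}$ is $1$-Lipschitz. Hence, for active $k$,
$$\|G_{\lambda_k}(z_k,\nabla f(z_k))\|^2\le\frac{(s_k+e_k)^2}{\lambda_k^2}\le256L\Delta_k.$$
At least $K/2$ of the first $K$ iterations are active, and $\sum_{k<K}\Delta_k=H_0-H_K\le F(x_0)-F^*$. Averaging over the active iterations proves the claim. ∎

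## Appendix C: Proof of Theorem 2

**Step 1: Limit points.** By (3), $F^*\le F(x_k)\le H_k\le F(x_0)$. So $\{x_k\}$ is bounded, $H_k$ decreases to a limit $\bar F$, and $\sum_k\Delta_k<\infty$. In particular, $e_k\to0$.

By (4), $P_k+4H_k$ is nonincreasing, so $P_k$ converges. Its limit is $0$, because (4) and $n_k\le k+3$ give $\sum_kP_k/(k+3)<\infty$. Hence $F(x_k)\to\bar F$.

Let $\Omega$ be the set of limit points of $\{x_k\}$. It is nonempty and compact, and $\mathrm{dist}_\Omega(x_k)\to0$. Each $x_k$ with $k\ge1$ is the output of an active iteration $k-1$ or $k-2$. So (5) provides $v_k\in\partial F(x_k)$ with $v_k\to\mathbf 0$.

Along a subsequence converging to $\bar x\in\Omega$, convexity gives
$$g(x_k)\le g(\bar x)+\langle v_k-\nabla f(x_k),\,x_k-\bar x\rangle=g(\bar x)+o(1).$$
With lower semicontinuity, this shows $F(\bar x)=\bar F$. Since $\partial g$ has a closed graph, we also get $-\nabla f(\bar x)\in\partial g(\bar x)$. Thus $F=\bar F$ on $\Omega$, and $\Omega\subseteq\mathrm{crit}\,F$.

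**Step 2: The KŁ inequality.** Take $\varepsilon,\delta,c,\theta$ from Definition 2 for $\Omega$. Put
$$h_k:=H_k-\bar F\ge0,\qquad\rho_k:=F(x_{k+1})-\bar F\le h_k.$$
Fix $k_0$ such that $h_k<\min\{1,\delta\}$ and $\mathrm{dist}_\Omega(x_k)<\varepsilon$ for all $k\ge k_0$. With $C:=324Lc^2$, (1) and (5) give
$$\rho_k^{2-2\theta}\le C\Delta_k\qquad\text{for all active }k\ge k_0\text{ with }\rho_k>0.\tag{7}$$

Set $\gamma:=\min\{2\theta,1\}$ and $A:=9C+8$. Let $k\ge k_0$ be active with $h_k>0$. If $\rho_k>h_k/6$, then (7) and $\rho_k\le1$ give $\rho_k\le C\rho_k^{\gamma-1}\Delta_k\le6Ch_k^{\gamma-1}\Delta_k$. In either case, therefore, (4) yields
$$h_k=\rho_k+P_{k+1}+\Delta_k\le\frac{h_k}6+\Big(6Ch_k^{\gamma-1}+\frac23n_k+5\Big)\Delta_k.$$
Since $h_k^{\gamma-1}\ge1$, we conclude that
$$h_k\le\tfrac45m_k\Delta_k,\qquad\text{where }m_k:=n_k+Ah_k^{\gamma-1}.\tag{8}$$

**Step 3: Telescoping.** Define the second potential
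$$V_k:=n_kh_k+\frac A\gamma h_k^\gamma.$$
Let $k$ be as in (8). Using $n_{k+1}\le n_k+1$, the concavity of $h\mapsto h^\gamma$, and $h_{k+1}\le h_k$, we obtain from (8) that
$$V_k-V_{k+1}\ge m_k\Delta_k-h_{k+1}\ge\tfrac15m_k\Delta_k,\qquad\gamma V_k\le m_kh_k\le m_k^2\Delta_k.$$
The factor $m_k$ cancels when these are combined:
$$\sqrt{V_k}-\sqrt{V_{k+1}}\ge\frac{V_k-V_{k+1}}{2\sqrt{V_k}}\ge\frac{\sqrt{\gamma\Delta_k}}{10}\ge\frac{\sqrt{\gamma L}}{15}\,s_k.\tag{9}$$

Any other $k\ge k_0$ is idle, so that $n_{k+1}=3\le n_k$, or has $h_k=0$, so that $h_{k+1}=\Delta_k=0$. In both cases $s_k=0$ and $V_{k+1}\le V_k$. Summing gives
$$\sum_{j\ge k}s_j\le15\sqrt{\frac{V_k}{\gamma L}}\qquad\text{for all }k\ge k_0.\tag{10}$$

Hence the path has finite length, and $x_k$ converges to some $x^*\in\Omega\subseteq\mathrm{crit}\,F$. Since $\|z_k-x_k\|\le\|y_k-x_k\|=e_k\to0$, the sequences $y_k$ and $z_k$ have the same limit. Finally, $L_t\le\sum_{Q_t\le k<Q_{t+1}}s_k$ for every $t$. ∎

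**Remark.** The sums remain finite if the steps overwritten by the reset are counted too. Let $k$ be idle. For $v\in\partial F(x_k)$ we have $x_k=\mathrm{prox}_{\lambda_kg}(x_k+\lambda_k(v-\nabla f(x_k)))$, so the overwritten step has length at most $\lambda_k(\mathrm{dist}_{\partial F(x_k)}(\mathbf 0)+Le_k)$. This is $O(\sqrt{\Delta_{k-1}})$ by (3), (5) and $e_k\le e_{k-1}+s_{k-1}$. By (9), $\sqrt{\Delta_j}$ is summable over the active iterations $j$.

## Appendix D: Proofs of Theorems 3 and 4

We now know that $\Omega=\{x^*\}$, so Appendix C applies with the given parameter $\theta$. At checkpoints, $n_{Q_t}=3$ and $r_t=h_{Q_t}\downarrow0$. For $Q_t\ge k_0$ this gives $V_{Q_t}\le(3+A/\gamma)r_t^\gamma$. By (10), there is a constant $M$ with
$$\|x_k-x^*\|\le M\,r_t^{\min\{\theta,1/2\}}\qquad\text{whenever }k\ge Q_t\ge k_0.\tag{11}$$

Choose $t_0$ with $Q_{t_0}\ge k_0$ and $r_{t_0}<\min\{1,1/C,1/M^2\}$. For $t\ge t_0$, let $j$ be the last active iteration of period $t$. Then $\rho_j=r_{t+1}$ and $\Delta_j\le r_t-r_{t+1}$, so (7) gives
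$$r_{t+1}^{2-2\theta}\le C(r_t-r_{t+1})\qquad\text{whenever }r_{t+1}>0.\tag{12}$$
We solve this recursion in the manner of Attouch and Bolte [2009].

1. Let $\theta=1$. If $r_{t_0+1}>0$, then (12) gives $r_{t_0}\ge1/C$, a contradiction. So $r_t=0$ for all $t>t_0$.

2. Let $\theta\in[\frac12,1)$. Then $r_{t+1}\le r_{t+1}^{2-2\theta}$, so $r_{t+1}\le\frac C{1+C}r_t$. Hence $r_t\le r_{t_0}\exp(-\mu(t-t_0))$ with $\mu=\log(1+1/C)$.

3. Let $\theta\in(0,\frac12)$, put $a:=1-2\theta$, and suppose $r_{t+1}>0$. If $r_t\le2r_{t+1}$, then the convexity of $r\mapsto r^{-a}$ and (12) give
$$r_{t+1}^{-a}-r_t^{-a}\ge a\,r_t^{-1-a}(r_t-r_{t+1})\ge\frac a{4C}.$$
Otherwise $r_{t+1}^{-a}-r_t^{-a}\ge(2^a-1)r_t^{-a}\ge2^a-1$. Summing shows that $r_t^{-a}\ge\mu(t-t_0)$ as long as $r_t>0$, where $\mu=\min\{\frac a{4C},2^a-1\}$.

This proves Theorem 3. Substituting the three bounds into (11), and using $M\sqrt{r_{t_0}}\le1$ in the second case, proves Theorem 4. ∎
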